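# Small Changes to a Full-Support Coupling Steer Exact Classifier-Free Guided Flows Anywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupling used to train a flow model affects how it responds to classifier-free guidance (CFG). We determine how large this effect can be when the velocity fields are the exact population minimizers and the sampling ODE is solved exactly. Take finitely many classes, at least two, in any dimension, and a coupling with a continuous, positive, decaying density. Examples are the independent and minibatch optimal-transport couplings on Gaussian mixtures. We show that re-pairing an arbitrarily small fraction of the training pairs makes the guided sampler track any prescribed continuous flow on a bounded region. One re-pairing serves every class and a whole bounded range of guidance scales, provided the prescribed flow is the original one at scale 1. The noise and data laws of each class are unchanged, and the transport cost and prediction gap change arbitrarily little. No continuous function of these statistics can therefore certify guided quality. For two balanced classes on the line, we also identify a limit. All such couplings without source mismatch have exactly the same first-order guidance overshoot. When the classes are well separated, accuracy both with and without guidance forces the guided density far above the training density somewhere along the path.

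## 1 Introduction

Flow matching (Lipman et al., 2023) regresses a velocity field on straight segments between noise and data. A *coupling* decides which points are joined. Conditional models are usually sampled with classifier-free guidance (Ho and Salimans, 2022), which extrapolates from the unconditional field through the conditional one.

Petrović et al. (2026) found that these two choices interact. Their Global Transport (GT) coupling ignores labels, so each class is trained on a biased part of the noise. GT is worse than independent pairing without guidance and better with it. They bound the *prediction gap* between the two fields by the excess transport cost of the coupling. They also point out that this bound neither controls guided trajectories nor ranks couplings by sample quality. This leaves a question:

> Which guided flows can a coupling produce, and do its cost, prediction gap and source mismatch tell us which one it will produce?

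For exact fields and full-support couplings, essentially every flow occurs, arbitrarily close to every coupling. The mechanism is that a family of segments with very little mass can form a thin moving layer of substantial density. The conditional flow passes through this layer, but the guided flow can be caught and carried along. Our contributions are:

- We construct such layers without changing the noise or data law of any class (Lemma 1).
- We prove that small re-pairings of any regular coupling, as defined below, approximate every continuous family of guided flows that is unchanged at scale 1 (Theorem 2). Guidance can thus be made nearly exact, or nearly maximally wrong, with the same source mismatch and almost the same cost and gap (Corollary 3).
- For two balanced classes on the line, we prove a conservation law and a lower bound that limit this freedom (Theorem 4).

## 2 Background and preliminaries

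**Flow Matching.** The source is $p_0=\mathcal N(0,I_d)$, and there are finitely many classes, at least two. A coupling $\pi=(\pi_c)$ lists the joint densities of $(X_0,X_1,C=c)$. We call it *regular* if every $\pi_c$ is continuous, strictly positive and $O((1+|x_0|+|x_1|)^{-2d-3})$. The interpolant $X_t=(1-t)X_0+tX_1$ has class densities and currents

$$
(\rho_c,j_c)(t,x)=\int (1,V)\,\pi_c\big(x-tV,\;x+(1-t)V\big)\,dV. \tag{1}
$$

For regular $\pi$ these are bounded and continuous on $[0,1]\times\mathbb R^d$, and $\rho_c>0$. Put $\rho=\sum_c\rho_c$ and $j=\sum_cj_c$. The population minimizers of the conditional and unconditional losses are $u_c=j_c/\rho_c$ and $u=j/\rho$.

**Classifier-free Guidance.** At scale $w\ge1$, the sampler starts from $p_0$ and follows

$$
v^\pi_c(t,x,w)=w\,u_c(t,x)-(w-1)\,u(t,x).
$$

With $\operatorname{Cost}(\pi)=\mathbb E|X_1-X_0|^2$, the bound of Petrović et al. is

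$$
\operatorname{Gap}(\pi):=\int_0^1\mathbb E\,|u_C-u|^2(t,X_t)\,dt\;\le\;\operatorname{Cost}(\pi)-\mathcal W_2^2(p_0,p_1). \tag{2}
$$

**Couplings and Re-pairings.** A coupling is *mismatch-free* if $X_0$ is independent of $C$. Suppose each class is a finite mixture of nondegenerate Gaussians. Then the independent coupling, minibatch GT and minibatch class-conditional transport are all regular, for every batch size (Appendix A.1).

A *re-pairing* of $\pi$ is a regular coupling $\pi'$ such that $\pi'_c$ and $\pi_c$ have the same two marginals for every $c$. It has exactly the same source mismatch as $\pi$. We measure its size by

$$
\|\pi'-\pi\|=\sum_c\iint(1+|x_0|^2+|x_1|^2)\,|\pi'_c-\pi_c|,
$$

which dominates total variation.

## 3 Caustic Walls

**A thin layer made of straight segments.** The tangent lines to a parabola pile up along it. If they have total mass $m$ and are blurred at width $\delta$, their density near the parabola has order $m/\sqrt\delta$. Taking $m$ of order $\sqrt\delta$ gives a wall of fixed height and vanishing mass.

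Fix a smooth bump $\varphi\ge0$ supported in $[-1,1]$, and put

$$
P(z)=\int_{\mathbb R}\varphi(z+r^2/2)\,dr .
$$

This function is continuous and tends to zero at $\pm\infty$. Scale $\varphi$ so that $\max P=P(z_*)=1$. Given a unit vector $e$, write $x=ye+x^\perp$.

**Lemma 1 (Walls).** *Let $\xi(t)$ be a quadratic polynomial with $\ddot\xi=1$. Let $a(t,x^\perp)\ge0$ be continuous with compact support in $(0,1)\times e^\perp$. There are continuous functions $\nu_\delta(x_0,x_1)$, supported in a fixed compact set and with both marginals zero, with the following properties as $\delta\to0$.*

1. *$\|\nu_\delta\|_{L^1}\to0$, and $\nu_\delta\ge-o(1)$ uniformly.*
2. *Uniformly on $[0,1]\times\mathbb R^d$, the density and current (1) of $\nu_\delta$ are*
$$
\big(1,\;\dot\xi(t)e\big)\,a(t,x^\perp)\,P\Big(\frac{y-\xi(t)}\delta\Big)+o(1).
$$

For small $\delta$, adding $\nu_\delta$ to one class of a regular coupling therefore gives a small re-pairing.

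**Why a wall traps guided samples.** Suppose we add density $n\ge0$, moving at velocity $V$, to class $k$. The new guided field for class $c$ is $\theta_cV$ plus a term of norm at most $w|u_c|+(w-1)|u|$. Here

$$
\theta_k=\frac{wn}{\rho_k+n}-\frac{(w-1)n}{\rho+n},\qquad
\theta_c=-\frac{(w-1)n}{\rho+n}\quad(c\ne k). \tag{3}
$$

Putting the first expression over a common denominator gives

$$
\theta_k-1=\frac{\rho\,\rho_k\,(n\kappa_k-1)}{(\rho+n)(\rho_k+n)},
\qquad
\kappa_k=\kappa_k^\pi:=\frac{w-1}{\rho_k}-\frac w\rho . \tag{4}
$$

Consider a fast wall with $n\kappa_k>1$ at its crest. A sample of class $k$ on the crest moves faster than the wall, while a sample ahead of it moves slower. The wall therefore pushes the sample like a piston. This never happens at $w=1$, where $\kappa_k<0$.

**Reaching every scale.** Direct trapping needs $\kappa_k>0$, that is, a class posterior $\rho_k/\rho$ below $1-1/w$. We remove this restriction by using two generations of walls. A dense wall of another class first creates a moving region where the posterior is small. Much finer walls then act inside that region.

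## 4 What Coupling Choice Can Do Under Guidance

### 4.1 Every guided flow is within reach

Fix $R>0$ and $W>1$, and let $\mathbb B_R$ be the closed ball of radius $R$. A *field* is a family $f=(f_c)$ of continuous maps from

$$
Z=[0,1]\times\mathbb B_R\times[1,W]
$$

to $\mathbb R^d$. We say that $v$ *tracks* $f$ within $\varepsilon$, written $v\prec_\varepsilon f$, if the following holds for every $c$, $w$ and $[t_0,t_1]\subseteq[0,1]$. Each solution $x:[t_0,t_1]\to\mathbb B_R$ of $\dot x=v_c(t,x,w)$ satisfies

$$
\Big|x(t_1)-x(t_0)-\int_{t_0}^{t_1}f_c(t,x(t),w)\,dt\Big|\le\varepsilon. \tag{5}
$$

Solutions need not be unique. If $f$ is $L$-Lipschitz in $x$, Grönwall's inequality keeps them within $e^L\varepsilon$ of the corresponding trajectories of $f$, as long as both stay in the ball.

**Theorem 2 (Steering).** *Let $\pi$ be a regular coupling in any dimension, with at least two classes. Let $f$ be any field with $f_c(t,x,1)=u_c(t,x)$ for all $c$. For every $\varepsilon>0$ there is a re-pairing $\pi'$ of $\pi$ such that*

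$$
v^{\pi'}\prec_\varepsilon f
$$

*and*

$$
\|\pi'-\pi\|+|\operatorname{Cost}(\pi')-\operatorname{Cost}(\pi)|+|\operatorname{Gap}(\pi')-\operatorname{Gap}(\pi)|<\varepsilon .
$$

The proof is in Appendices A.3 and A.4. The prescribed flow may depend on the class and the scale in any continuous way. Some condition at $w=1$ is unavoidable: re-pairings of a mismatch-free coupling are mismatch-free, so their unguided flows are exact whenever they are well posed.

Call a sampler *$\varepsilon$-accurate for a law $q$* if its initial noise can be coupled with $Y\sim q$ so that, with probability at least $1-\varepsilon$, every trajectory from that noise reaches time 1 and ends within $\varepsilon$ of $Y$.

**Corollary 3.** *Let $\varepsilon>0$ and $1<w_0<W$.*

1. *For any regular $\pi$ and any probability laws $q_c$ on $\mathbb R^d$, some re-pairing of $\pi$ is $\varepsilon$-accurate for $q_c$, for every class $c$ and every $w\in[w_0,W]$.*
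2. *If the classes are finite mixtures of nondegenerate Gaussians, some re-pairing of the independent coupling is $\varepsilon$-accurate for $p_1(\cdot\mid c)$, for every $c$ and every $w\in[1,W]$.*

*In both cases the coupling, its cost and its gap change by less than $\varepsilon$.*

Part 2 shows that, in the population model, robustness to guidance does not require GT's source mismatch.

Part 1 limits what can be deduced from (2). Fix $w>1$ and the marginals of each class. Consider any upper bound on the Prokhorov error of the guided sampler that is continuous in the cost and the gap. Taking $q_c$ to be a distant point mass shows that the bound is at least 1 at every regular coupling, and so is trivial. Taking $q_c=p_1(\cdot\mid c)$ shows that every such lower bound is at most 0. In particular, on Gaussian mixtures, GT and the independent coupling can be put in either order by arbitrarily small re-pairings.

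### 4.2 A conservation law on the line

Now let $d=1$, with two equally likely classes $+$ and $-$. Let $p_\pm(t,\cdot)=2\rho_\pm(t,\cdot)$, with distribution functions $F_\pm(t,\cdot)$. For independent $X\sim\mu$ and $Y\sim\nu$, write $A(\mu,\nu)=\mathbb P(X>Y)$. Then

$$
A_t=A\big(p_+(t),p_-(t)\big)
$$

is the area under the ROC curve at time $t$. The value $A_1$ depends only on the data, and $A_0=\frac12$ for mismatch-free couplings.

Let $Y_t^\pm$ be the guided trajectories at scale $w$. At the scales considered, we assume that they exist on $[0,1]$ almost surely, and we fix a measurable choice of them. Define the *overshoot*

$$
\mathcal O(w)=\mathbb E\,F_+(1,Y_1^+)-\mathbb E\,F_-(1,Y_1^-).
$$

It measures, in ranks within the true classes, how far the two outputs have been pushed apart. Let $D(w)$ be the sum over both classes of the Kolmogorov distance between the output and the true class law. Then $|\mathcal O(w)|\le D(w)$.

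**Theorem 4.** *For every regular coupling in this setting, $\mathcal O(1)=\frac12-A_0$. Moreover:*

1. *If the coupling is mismatch-free, then*
$$
\lim_{w\downarrow1}\frac{\mathcal O(w)}{w-1}=A_1-\frac12 .
$$
2. *Let $w>1$. If the laws of $Y_t^\pm$ have densities at most $M\,p_\pm(t,\cdot)$ for all $t$, then*
$$
D(1)+2D(w)\;\ge\;\frac{w-1}{2wM}-wM(1-A_1).
$$

The slope in part 1 does not depend on the coupling. Independent and class-conditional pairing have the same slope, whatever their prediction gaps. On the line, exactness at $w=1$ forces a regular coupling to be mismatch-free. So if $A_1\ne\frac12$, no regular coupling is exact on all of $[1,W]$, and Corollary 3(2) fails with $\varepsilon=0$.

GT shifts the starting value of the overshoot. With batch size $B$, its unguided sampler has

$$
\mathcal O(1)=-\frac{B-1}{B+1}\Big(A_1-\frac12\Big). \tag{6}
$$

When $A_1>\frac12$, this is an undershoot that guidance can use up.

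The constant $M$ in part 2 is the density ratio that would transfer (2) from training interpolants to guided trajectories. For the classes $\mathcal N(\pm\mu,1)$ with $\mu>0$, we have $1-A_1\le e^{-\mu^2}$. Errors $D(1),D(w)\le\varepsilon$ then require

$$
M\ge c_w\min\{1/\varepsilon,\;e^{\mu^2/2}\}
$$

for a constant $c_w>0$ depending only on $w$. On this example, every regular coupling that is accurate at both scales must concentrate its guided samples, as our walls do.

## 5 Related Work

**Couplings for Flow Matching.** Minibatch transport couplings are due to Pooladian et al. (2023) and Tong et al. (2024). Cheng and Schwing (2025) study their conditional source mismatch, and Boïté et al. (2026) analyze the population coupling that they induce. Hertrich et al. (2025) show that zero flow-matching loss does not imply optimal transport. Zhang and Zheng (2026) construct perturbations of a coupling that leave its flow unchanged. Our perturbations preserve the endpoint laws and change the guided flow arbitrarily.

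**Theory of Classifier-Free Guidance.** Bradley and Nakkiran (2024) and Chidambaram et al. (2024) show that guidance with independent noise does not sample the tilted law. The latter also construct small score errors that send samples off the data support when the scale is large enough. Luo et al. (2026) show that guidance can activate score errors that do not affect unguided marginals. These instability results concern inexact fields. In Theorem 2 both fields are exact minimizers for one coupling of the original data, the scale can be arbitrarily close to 1, and whole trajectories are prescribed.

**Classical Ingredients.** The inverse-square-root density at a fold caustic is standard in optics (Berry and Upstill, 1980). Producing a drift by rapid switching is the relaxation principle of control theory (Filippov, 1967). Counting the crossings of two streams underlies Bony's (1987) interaction functional in kinetic theory. We prove the forms of these ideas that we use.

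## 6 Conclusion

For exact fields, the guided flow is not controlled by a full-support coupling's cost, prediction gap and source mismatch. Every neighborhood of a regular coupling contains nearly perfect guided samplers and nearly useless ones. For two balanced classes on the line, a conservation law still rules out exactness on any interval of scales $[1,W]$, unless $A_1=\frac12$.

**Limitations and future work.** Theorem 2 is an existence result for the population model in which (2) is stated, and it is not a training method. The re-pairing uses labels and far tails of the data. Its walls are so thin that we would not expect a trained network or a coarse solver to resolve them. Guarantees for GT must therefore use something beyond these statistics, such as smoothness of the fields, the structure of the assignment, or control of $M$. We do not treat bounded data supports or continuous conditions, and Theorem 4 is proved only on the line.

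## References

- M. Berry and C. Upstill. Catastrophe optics: morphologies of caustics and their diffraction patterns. *Progress in Optics*, 1980.
- S. Boïté, J. Delon and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
- J.-M. Bony. Solutions globales bornées pour les modèles discrets de l'équation de Boltzmann, en dimension 1 d'espace. *Journées EDP*, 1987.
- A. Bradley and P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000, 2024.
- H. K. Cheng and A. Schwing. The curse of conditions. *ICCV*, 2025.
- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee and J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074, 2024.
- A. F. Filippov. Classical solutions of differential equations with multi-valued right-hand side. *SIAM J. Control*, 1967.
- J. Hertrich, A. Chambolle and J. Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712, 2025.
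- J. Ho and T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.
- Y. Lipman et al. Flow matching for generative modeling. *ICLR*, 2023.
- P. Luo, Y. Yao and B. Li. Guidance-induced activation of score estimation errors in diffusion models. arXiv:2611.28451, 2026.
- K. Petrović et al. Global Transport couplings for classifier-free guided flows. arXiv:2610.07555, 2026.
- A.-A. Pooladian et al. Multisample flow matching. *ICML*, 2023.
- A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.
- R. Zhang and X. Zheng. When does flow matching identify the coupling? arXiv:2612.50449, 2026.

## Appendix A: Proofs and Derivations

### A.1 Regularity of minibatch couplings

Minibatch GT with batch size $B$ has density $B\,k(x_0,x_1)$ relative to the independent coupling. Here $k(x_0,x_1)$ is the probability that the optimal assignment joins $x_0$ to $x_1$ after $B-1$ independent noise points and $B-1$ independent data points are added.

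The data points are almost surely distinct, and two different assignments differ at one of the added noise points. Their cost difference is a nonconstant affine function of that point. Ties thus have probability zero, and $k$ is continuous by dominated convergence.

If the added points are $x_0+ie$ and $x_1+ie$ for $1\le i<B$, the identity is the unique optimal assignment. This remains true nearby, so $k>0$. The decay condition follows from $k\le1$.

Class-conditional transport applies this construction within each class, with a random batch size between 1 and $B$. It is therefore also regular.

### A.2 Proof of Lemma 1

Extend $a$ by zero. Let $\Phi$ be a smooth, even, compactly supported probability density on $e^\perp$. When $d=1$, omit all transverse variables. For $(s,\zeta,b,V^\perp)\in\mathbb R^2\times(e^\perp)^2$, consider

$$
t\longmapsto\big[\xi(t)-\tfrac12(t-s)^2+\delta\zeta\big]e+b+(t-s)V^\perp .
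$$

Since $\ddot\xi=1$, this is a straight line, with velocity $\dot\xi(s)e+V^\perp$. The map from the parameters to the endpoints $(x_0,x_1)$ is a diffeomorphism with Jacobian of absolute value $\delta$. Let $\mu_\delta$ be the image of the measure with density

$$
\sqrt\delta\;a(s,b)\,\varphi(\zeta)\,\Phi(V^\perp).
$$

It has a continuous density and mass $m_\delta=O(\sqrt\delta)$. For $\delta\le1$, its support lies in a fixed compact set.

Put $z=(y-\xi(t))/\delta$. Integrate out $\zeta$ and $b$, and substitute $s=t+\sqrt\delta\,r$. The density of $\mu_\delta$ at $(t,x)$ becomes

$$
\iint a\big(t+\sqrt\delta\,r,\;x^\perp+\sqrt\delta\,rV^\perp\big)\,\varphi(z+r^2/2)\,\Phi(V^\perp)\,dr\,dV^\perp. \tag{7}
$$

The current is the same integral with the extra factor $(\dot\xi(t)+\sqrt\delta\,r)e+V^\perp$.

For every $z$,

$$
\int|r|\,\varphi(z+r^2/2)\,dr\le2\int\varphi .
$$

For every $\gamma>0$, uniform continuity gives $|a(p)-a(p')|\le\gamma+C_\gamma|p-p'|$. Replacing $a(\cdots)$ by $a(t,x^\perp)$ in either integral thus causes an error $O(\gamma+C_\gamma\sqrt\delta)$. The term $\sqrt\delta\,r$ in the current contributes $O(\sqrt\delta)$, and $V^\perp$ has mean zero. This proves property 2 for $\mu_\delta$.

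Since $a$ vanishes at $t=0$ and $t=1$, the endpoint marginals $\mu^0_\delta$ and $\mu^1_\delta$ are uniformly $o(1)$. Fix a continuous, compactly supported probability density $\psi$ on $\mathbb R^d$, and set

$$
\nu_\delta=\mu_\delta-\mu_\delta^0\otimes\psi-\psi\otimes\mu_\delta^1+m_\delta\,\psi\otimes\psi .
$$

Both marginals vanish. The three correction terms are uniformly $o(1)$ and have fixed compact support, so their densities and currents (1) are uniformly $o(1)$. Both properties follow. ∎

### A.3 From walls to a drift

A *move* for a regular coupling $\pi$ consists of a class $k$, a nonzero vector $U$, a continuous function $\lambda\ge0$ on $[0,1]\times\mathbb B_R$, and continuous functions $\beta_c$ on $Z$ such that:

- $\beta_k=1-1/\max\{1,\lambda\kappa_k\}$;
- for $c\ne k$, we have $0\le\beta_c\le\frac12$, and $(w-1)\lambda\ge4\rho$ wherever $\beta_c>0$.

The *drift* of the move is the field $(U\beta_c)_c$. The move is *simple* if $\beta_c=0$ for all $c\ne k$.

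**Lemma 5.** *Let $b$ be the sum of the drifts of finitely many moves, and let $\varepsilon>0$. There are a re-pairing $\pi'$ with $\|\pi'-\pi\|<\varepsilon$ and a field $H$ such that*

$$
v^{\pi'}+H\prec_\varepsilon v^\pi+b,
$$

*and $H_c=0$ wherever $\kappa_c^{\pi'}\le0$. If all the moves are simple, then $H=0$.*

*Proof.* We choose a large integer $N$, then a small $h$ with $1/(Nh)\in\mathbb N$, and then a small $\delta$. Constants in $O(\cdot)$ do not depend on these three parameters. The notation $o(1)$ refers to $\delta\to0$ with $N$ and $h$ fixed. All estimates are uniform on $Z$, where the $\rho_c$ are bounded below. Extend each $\lambda$ to a nonnegative continuous function with compact support in $[0,1]\times\mathbb R^d$.

**Step 1: the coupling.** Cut $[0,1]$ into blocks of $N$ steps, each step having length $h$. Give the $l$-th step of each block the level $s=l/N$. In the interior of each step, reserve one interval $[\tau,\tau+h^2]$ for each move. We call these intervals *bursts* and take them disjoint.

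Consider a burst of the move $(k,U,\lambda,\beta)$, and put $e=U/|U|$. Let $\chi(t)\in[0,1]$ be continuous, zero outside the burst, and equal to 1 on $[\tau+h^3,\tau+h^2-h^3]$. For each $i\in\mathbb Z$, add to $\pi_k$ the wall of Lemma 1 with

$$
\xi_i(t)=ih^2+\frac{|U|}h\,t+\frac{t^2}2,\qquad
a_i(t,x^\perp)=s\,\chi(t)\,\lambda\big(t,\xi_i(t)e+x^\perp\big).
$$

Only finitely many $a_i$ are nonzero. Doing this for all bursts defines $\pi'$. For small $\delta$, it is a re-pairing with $\|\pi'-\pi\|<\varepsilon$.

Outside the bursts, $v^{\pi'}=v^\pi+o(1)$. During a burst, all its walls have velocity $V=(|U|/h+t)e$. Put

$$
S=\sup_iP\Big(\frac{y-\xi_i(t)}\delta\Big),\qquad n=s\chi\lambda S .
$$

The function $S$ is continuous and at most 1. It equals 1 on the *crests* $y=\xi_i+\delta z_*$. Each wall's profile is $o(1)$ at distance at least $\sqrt\delta$ from that wall.

By Lemma 1 and uniform continuity of $\lambda$, class $k$ gains density $n+o(1)$ and current $nV+o(1)$. The other classes change by $o(1)$. Hence $v_c^{\pi'}=\theta_cV+O(1)$, with $\theta_c$ as in (3).

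**Step 2: the auxiliary field.** Set $H=0$ outside the bursts. During the burst above, set $H_k=0$ and

$$
H_c=(W+1)\,(2\chi S-1)_+\,\min\{1,\;N(s+\beta_c-1)_+\}\;V\qquad(c\ne k).
$$

This field is continuous, and it vanishes for simple moves.

Where $H_c\ne0$, we have $\chi S>\frac12$, $\beta_c>0$ and $s>\frac12$. Thus $n\ge\lambda/4$ and $(w-1)n\ge\rho$. Writing primes for the densities of $\pi'$, we get

$$
(w-1)\rho'-w\rho'_c\;\ge\;(w-1)n-\rho_c-o(1)\;\ge\;\rho_k-o(1)\;>\;0 .
$$

So $\kappa_c^{\pi'}>0$ there, as required. During a burst we can now write

$$
v_c^{\pi'}+H_c=\Theta V+O(1),\qquad |\Theta|=O(S), \tag{8}
$$

for a scalar function $\Theta$.

**Step 3: one burst.** Fix $c$, $w$ and a solution of $v^{\pi'}+H$ in $\mathbb B_R$. By (8), it moves by $O(h)$ in a burst and by $O(Nh)$ in a block. For small $h$, each $\beta_c$ therefore varies by at most $1/N$ along the solution during a block.

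Consider a complete block and one move. Let $\beta^*$ be the value of $\beta_c$ along the solution at the start of the block. In a burst of this move, the relative position $\zeta=y-\xi_0(t)$ satisfies

$$
\dot\zeta=(\Theta-1)|V|+O(1). \tag{9}
$$

The displacement perpendicular to $e$ is $O(h^2)$. Below, $\gamma_N$ denotes a positive constant independent of $h$ and $\delta$.

*Case A: $s\ge1-\beta^*+2/N$.* Throughout the burst, $s\ge1-\beta_c+1/N$, and in particular $\beta_c>0$. Suppose that $\chi=1$ and the solution is on a crest.

- If $c=k$, then $n\kappa_k=s\lambda\kappa_k\ge1+1/N$. By (4), $\Theta\ge1+\gamma_N$.
- If $c\ne k$, then $\Theta\ge(W+1)-(W-1)=2$.

For small $h$, (9) gives $\dot\zeta>0$ at such times, so the solution cannot cross a crest backwards. Midway between walls, $\Theta=o(1)$ and $\dot\zeta<0$, so it cannot cross a midpoint forwards. Hence $\zeta$ stays within $h^2$ of its starting value on $[\tau+h^3,\tau+h^2-h^3]$. The two remaining intervals of length $h^3$ contribute $O(h^2)$. The displacement during the burst is therefore $hU+O(h^2)$.

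*Case B: $s\le1-\beta^*-2/N$.* Throughout the burst, $s\le1-\beta_c-1/N$.

- If $c=k$, then $n\kappa_k\le s\max\{1,\lambda\kappa_k\}\le1-1/N$. By (4), $\Theta\le1-\gamma_N$.
- If $c\ne k$, then $H_c=0$ and $\Theta\le0$.

For small $h$, (9) gives $\dot\zeta\le-1$ during the whole burst. The solution meets $O(1/h)$ walls and spends time at most $2\sqrt\delta$ within distance $\sqrt\delta$ of each. Thus $\int S\,dt=o(1)$. By (8), the displacement is $O(h^2)$ once $\delta$ is small.

**Step 4: summation.** Among the $N$ levels in a block, $N\beta^*+O(1)$ fall in Case A. At most four fall in neither case, and each of those contributes $O(h)$. The bursts of one move thus displace the solution by

$$
Nh\,U\beta^*+O(h+Nh^2).
$$

The first term is within $O(h)$ of the integral of $U\beta_c$ along the solution over the block. All the bursts in a block have total duration $O(Nh^2)$, and outside them the velocity is $v^\pi+o(1)$.

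The error in (5) over one block, relative to $v^\pi+b$, is therefore $O(h+Nh^2)$. Any time interval consists of at most $1/(Nh)$ complete blocks and two partial ones. Its total error is $O(1/N+h+Nh)$, which is less than $\varepsilon$ for our order of choices. ∎

### A.4 Proofs of Theorem 2 and Corollary 3

Let $\mathcal D(\pi)$ be the set of fields $b$ with the following property: for every $\varepsilon>0$, some re-pairing $\pi'$ has $\|\pi'-\pi\|<\varepsilon$ and $v^{\pi'}\prec_\varepsilon v^\pi+b$. This set is closed under uniform limits. We show that it contains every field that vanishes at $w=1$.

**Part 1: drifts that vanish where $\kappa\le0$.** Finite sums of drifts of simple moves form a linear space, because $U$ is arbitrary. By Lemma 5, this space lies in $\mathcal D(\pi)$.

Fix $k$ and put $\Omega=\{\kappa_k>0\}\subseteq Z$. We claim that the functions $1-1/\max\{1,\lambda\kappa_k\}$ span a dense subspace of $C_0(\Omega)$, the continuous functions on $Z$ that vanish outside $\Omega$.

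Suppose a finite signed measure $m$ on $\Omega$ annihilates all of them. For a closed set $E\subseteq[0,1]\times\mathbb B_R$ and $r>0$, let $\lambda$ decrease to $\mathbf 1_E/r$. Dominated convergence gives

$$
\int\mathbf 1_E(t,x)\,\frac{(\kappa_k-r)_+}{\kappa_k}\,dm=0 .
$$

Taking the right derivative in $r$ yields

$$
\int\mathbf 1_E(t,x)\,\mathbf 1\{\kappa_k>r\}\,\kappa_k^{-1}\,dm=0 .
$$

There are at least two classes, so $\partial_w\kappa_k=1/\rho_k-1/\rho>0$. Thus $(t,x,\kappa_k)$ are coordinates on $Z$. For each $r_0>0$, the sets $\{(t,x)\in E,\ \kappa_k>r\}$ with $r\ge r_0$ are closed under intersection, include $\{\kappa_k>r_0\}$, and generate its Borel sets. Hence $m=0$. The Riesz and Hahn–Banach theorems give the claim.

It follows that, for every regular $\pi$, the set $\mathcal D(\pi)$ contains every field $b$ with $b_c=0$ on $\{\kappa^\pi_c\le0\}$.

**Part 2: tracking can be composed.** Suppose $v\prec_\varepsilon f$. We claim that for some $\varepsilon'>0$, the relation $v'\prec_{\varepsilon'}v$ implies $v'\prec_{2\varepsilon}f$.

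Otherwise there are paths $x_i$ in $\mathbb B_R$ whose errors (5) relative to $v$ tend to zero uniformly over subintervals, but whose errors relative to $f$ exceed $2\varepsilon$. Each $x_i$ is uniformly close to the path $x_i(t_0)+\int_{t_0}^{\cdot}v$, and these paths have a common Lipschitz constant.

Pass to a subsequence along which the class is fixed and the scales and time intervals converge. The Arzelà–Ascoli theorem gives a limit path that solves $v$ and has error at least $2\varepsilon$ relative to $f$. This contradicts $v\prec_\varepsilon f$.

**Part 3: all drifts.** Fix classes $c\ne k$, a nonzero vector $U$ and $w_0>1$. Let $\psi:Z\to[0,\frac12]$ be continuous and zero for $w\le w_0$. Take the constant $\lambda=4\max\rho/(w_0-1)$.

Combine two moves: the move $(k,U,\lambda)$ with $\beta_c=\psi$ and the remaining free components zero, and the simple move $(k,-U,\lambda)$. Their drifts cancel in class $k$. Their sum is $U\psi$ in class $c$ and zero in every other class. Finite sums $b$ of such fields are dense among the fields that vanish at $w=1$.

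For such a $b$, Lemma 5 gives $\pi'$ and $H$ with $v^{\pi'}+H\prec_\varepsilon v^\pi+b$. Part 1, applied to the regular coupling $\pi'$, shows that $H\in\mathcal D(\pi')$. By Part 2, some re-pairing $\pi''$ of $\pi'$ satisfies

$$
\|\pi''-\pi\|<2\varepsilon,\qquad v^{\pi''}\prec_{2\varepsilon}v^\pi+b .
$$

So $b\in\mathcal D(\pi)$. Since $\mathcal D(\pi)$ is closed, it contains $f-v^\pi$.

**Part 4: cost and gap.** The cost is clearly continuous in $\|\cdot\|$. Expanding the square gives

$$
\operatorname{Gap}(\pi)=\iint\Big(\sum_c\frac{|j_c|^2}{\rho_c}-\frac{|j|^2}\rho\Big)\,dx\,dt .
$$

Let $E_c$ be the integral (1) with weight $|V|^2$. By Cauchy–Schwarz, the integrand above lies between 0 and $\sum_cE_c$.

Convergence of couplings in $\|\cdot\|$ gives convergence of $\rho_c$, $j_c$ and $E_c$ in $L^1(dx\,dt)$, and hence almost everywhere along subsequences. The limiting densities are positive. Dominated convergence with $L^1$-convergent majorants shows that the gap converges. This proves Theorem 2. ∎

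*Proof of Corollary 3.* The independent flow-matching field from $p_0$ to a finite mixture of nondegenerate Gaussians is smooth. It is a pointwise convex combination of affine fields, so it has linear growth, and its flow samples the mixture exactly.

For part 1, approximate each $q_c$ in Prokhorov distance by such a mixture. Let $f_c$ be its field for $w\ge w_0$, and interpolate linearly in $w$ to $u_c$ at $w=1$. For part 2, take $f_c=u_c$ for all $w$.

Choose a ball of initial points with $p_0$-mass close to 1. Then choose $R$ so that, at the scales in question, the trajectories of $f$ from this ball stay in $\mathbb B_{R-1}$. Apply Theorem 2 with a sufficiently small tolerance. By Grönwall's inequality, every guided solution from the initial ball stays arbitrarily close to the corresponding trajectory of $f$. In particular it stays inside $\mathbb B_R$ and extends to time 1. ∎

### A.5 Proof of Theorem 4

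**A crossing formula.** Let $X_t$ and $Y_t$ be independent real processes with $C^1$ paths of finite expected length. Suppose they have uniformly bounded densities $\mu_t$ and $\nu_t$, and put $a=\mathbb E[\dot X_t\mid X_t=x]$ and $b=\mathbb E[\dot Y_t\mid Y_t=x]$. Then

$$
A(\mu_1,\nu_1)-A(\mu_0,\nu_0)=\iint\mu_t\,\nu_t\,(a-b)\,dx\,dt. \tag{10}
$$

To see this, let $\phi_r$ be a smoothed step function whose derivative is an approximate identity. Then

$$
\frac d{dt}\,\mathbb E\,\phi_r(X_t-Y_t)=\iint\phi_r'(x-y)\,\big(a(t,x)-b(t,y)\big)\,\mu_t(x)\,\nu_t(y)\,dx\,dy .
$$

Integrate in time and let $r\to0$. The limit is justified because $a\mu$ and $b\nu$ are integrable, while $\mu$ and $\nu$ are bounded.

Put $\Delta=u_+-u_-$, and define the signed measure $dm=p_+p_-\Delta\,dx\,dt$. Applying (10) to independent interpolants of the two classes gives

$$
\int dm=A_1-A_0. \tag{11}
$$

**The overshoot.** Let $\eta_\pm=\rho_\pm/\rho$. The guided fields satisfy

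$$
v_+-u_+=(w-1)\eta_-\Delta,\qquad v_--u_-=-(w-1)\eta_+\Delta,\qquad v_+-v_-=w\Delta .
$$

The function

$$
G=\frac{p_+p_-\Delta}{p_++p_-}=2(\eta_-j_+-\eta_+j_-)
$$

is bounded and continuous. By the continuity equation, $F_\pm$ is $C^1$ with $\partial_tF_\pm=-p_\pm u_\pm$. Therefore

$$
\frac d{dt}F_\pm(t,Y_t^\pm)=\pm(w-1)\,G(t,Y_t^\pm). \tag{12}
$$

Both samplers start from $p_0=\frac12(p_+(0)+p_-(0))$, so

$$
\mathbb E\,F_+(0,Y_0^+)-\mathbb E\,F_-(0,Y_0^-)=\tfrac12\big(\tfrac32-A_0\big)-\tfrac12\big(\tfrac12+A_0\big)=\tfrac12-A_0 .
$$

Integrating (12) gives

$$
\mathcal O(w)=\tfrac12-A_0+(w-1)\int_0^1\mathbb E\big[G(t,Y_t^+)+G(t,Y_t^-)\big]\,dt. \tag{13}
$$

In particular $\mathcal O(1)=\frac12-A_0$. At $w=1$, (12) says that ranks are conserved. The unguided sampler is thus exact if and only if $p_\pm(0)=p_0$, as used in Section 4.2.

**Part 1.** Without mismatch, $F_\pm(0,Y_0^\pm)$ is uniform. Each $F_\pm(t,\cdot)$ is continuous and strictly increasing. By (12), the law of $Y_t^\pm$ therefore converges weakly to $p_\pm(t)$ as $w\downarrow1$. By bounded convergence and (11), the integral in (13) tends to

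$$
\iint G\,(p_++p_-)\,dx\,dt=\int dm=A_1-\tfrac12 .
$$

**Part 2.** We first bound the negative part of $m$. Let $g_\pm(t,x,V)$ be the joint density of position and velocity of the interpolant in class $\pm$. By Jensen's inequality,

$$
\iint p_+p_-\max\{-\Delta,0\}\,dx\,dt\le\int (V'-V)_+\;g_+(t,x,V)\,g_-(t,x,V')\,dV\,dV'\,dx\,dt .
$$

For fixed $V'>V$, change variables from $(t,x)$ to the two starting points $(x-tV,\;x-tV')$. The Jacobian is $V'-V$. The right side is thus the probability that, for independent segments of the two classes, the $+$ segment starts above the $-$ segment and ends below it. So the negative part of $m$ has mass at most $1-A_1$.

Write the guided densities as $q_\pm=r_\pm p_\pm$, where $0\le r_\pm\le M$. Equation (13), and formula (10) for independent guided samplers, give

$$
\mathcal O(w)-\mathcal O(1)=(w-1)\int(\eta_+r_++\eta_-r_-)\,dm,
$$

$$
A\big(q_+(1),q_-(1)\big)-\tfrac12=w\int r_+r_-\,dm .
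$$

Formula (10) applies because $q_\pm|v_\pm|\le2M\big(w|j_\pm|+(w-1)|j|\big)$ is integrable.

Since $r_+r_-/M\le\min\{r_+,r_-\}$, we have

$$
0\le\eta_+r_++\eta_-r_--\frac{r_+r_-}M\le M .
$$

The integral of this function against $m$ is therefore at least $-M(1-A_1)$.

Changing one argument of $A$ changes its value by at most the Kolmogorov distance. Hence $A(q_+(1),q_-(1))\ge A_1-D(w)$. Combining these facts,

$$
D(1)+D(w)\;\ge\;\mathcal O(w)-\mathcal O(1)\;\ge\;\frac{w-1}{wM}\Big(\frac12-(1-A_1)-D(w)\Big)-(w-1)M(1-A_1).
$$

Necessarily $M\ge1$, so $(w-1)/(wM)\le1\le M$. Rearranging proves part 2. ∎

**Derivation of (6).** For $t\in\{0,1\}$, let $R_t=\frac12(F_++F_-)(t,X_t)$ be the pooled rank. Taking $C\in\{\pm1\}$, we have $A_t-\frac12=2\,\mathbb E[CR_t]$.

On the line, GT sorts both batches. Given $(X_1,C)$, the position of $X_1$ in its sorted batch has mean $1+(B-1)R_1$. The noise point in position $i$ has mean pooled rank $i/(B+1)$. Hence

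$$
\mathbb E[R_0\mid X_1,C]=\frac{1+(B-1)R_1}{B+1}.
$$

Multiplying by $C$ and taking expectations gives $A_0-\frac12=\frac{B-1}{B+1}\big(A_1-\frac12\big)$. Together with $\mathcal O(1)=\frac12-A_0$, this is (6). ∎
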